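\documentclass[a4paper,10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\allowdisplaybreaks
\begin{document}
\title{Positivity of the Secrecy Rate in a Two-User Multiple Access Wiretap Channel Is Undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that no algorithm decides whether a two-user multiple access wiretap channel has a positive secrecy rate. The channels are memoryless, with finite alphabets of unrestricted size and rational transition probabilities. For one user the question is decidable. If only a fixed number of consecutive messages must be jointly secret, it is undecidable whether the secrecy sum-rate is zero or equals the Shannon sum capacity.
\end{abstract}

\section{Introduction}
In a multiple access wiretap channel (MAC-WT), two users send independent messages to a receiver, Bob, while an eavesdropper, Eve, listens. The most basic question about such a channel is whether anything can be sent secretly at all.

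For one user the answer is classical \cite{wyner}, \cite{ck}. The secrecy capacity is zero exactly when Eve's channel is less noisy than Bob's. This condition concerns one channel use, and an algorithm can check it. With two users, each can jam Eve for the benefit of the other. The achievable regions in \cite{tekin}, \cite{tang}, \cite{wiese} give sufficient conditions for a positive secrecy rate, but no general necessary and sufficient condition.

The work of Shah and Sharma \cite{ss1}, \cite{ss2} makes this question decisive. They reuse earlier messages as keys and reach the Shannon capacity region, with secrecy required for each message or for a window of recent messages. A related single-user result is in \cite{kyo}. Their scheme must start from positive secrecy rates, but these may be arbitrarily small. Under their criterion, therefore, the value of the secrecy capacity is irrelevant and only its positivity matters.

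Undecidability is known for network coding and conditional independence \cite{li}, \cite{ky} and for the closure of the entropic cone \cite{yashfe}. Several capacities of memoryless channels and networks have recently been shown to be uncomputable; see \cite{wyd}, the references there, and \cite{quantum}. Uncomputability of a capacity does not settle its positivity. For that one needs a converse which excludes every positive rate, with no error term, at every block length.

In this paper we prove that positivity is undecidable for two users. Thus the less noisy criterion has no computable extension even to one sender with one helper. We also determine the rate region under the criterion of \cite{ss1}, \cite{ss2} in terms of positivity. For our channels the sum-rate under that criterion is either zero or the Shannon sum capacity, and no algorithm can tell which.

We reduce from the permutation tests of Bowen, Chapman, Lubotzky and Vidick \cite{bclv}, \cite{bcv}, which are also the starting point of \cite{quantum}. User 2 must randomize in order to hide user 1 from Eve, and this also jams Bob. The jamming can be cancelled across a block to a sufficient extent only if the block carries permutations that pass the test. The cancellation is the pairing effect behind the counterexamples of Hayden and Winter \cite{hw}. The converse uses reverse hypercontractivity \cite{mos} and linearity testing \cite{blr}, \cite{bchks}.

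Section II gives the model and relates the two secrecy criteria. Section III states and proves the main result, and Section IV concludes. Two lemmas are proved in the Appendix.

\section{Multiple Access Wiretap Channel}
A MAC-WT is a memoryless channel $p(y,z|x_1,x_2)$ on finite alphabets. Bob receives $Y$ and Eve receives $Z$. The users have independent uniform messages $M^{(1)},M^{(2)}$ and stochastic encoders with independent private randomness. There is no feedback. Logarithms are binary, $h_2$ is the binary entropy function, and $[n]=\{1,\ldots,n\}$. We write $\mathcal C$ for the Shannon capacity region of Bob's channel.

\textbf{Definition}: The \emph{secrecy capacity region} $\mathcal S$ is the closure of the set of rate pairs for which the error probability and $\frac1nI(M^{(1)},M^{(2)};Z^n)$ can both be made to tend to zero.

The next definition formalizes the criterion of \cite{ss1} (for $N=1$) and \cite{ss2}. A slotted scheme has a finite start-up phase, followed by infinitely many slots of $n$ channel uses. Each slot carries fresh independent uniform messages.

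\textbf{Definition}: A pair $(R_1,R_2)$ of nonnegative rates is in $\mathcal S_N$ if for every $\epsilon>0$ there is a slotted scheme with $n\ge1/\epsilon$ and the following properties. User $i$ has rate at least $R_i-\epsilon$ in each slot. Bob decodes each slot at its end with error probability at most $\epsilon$. The messages of any $N$ consecutive slots have mutual information at most $n\epsilon$ with Eve's outputs up to any time.

\textbf{Definition}: User $i$ has an \emph{advantage at length $n$} if there is a pair $(U,X_i^n)$, with $U$ finite and the pair independent of the other user's input block, such that
\[ I(U;Y^n)>I(U;Z^n). \]
It has an \emph{advantage} if this holds for some $n$.

We use the following single-user result \cite{ck}, \cite{mp}, \cite{mw}.

\textit{Theorem 1}: For a finite single-user wiretap channel the following are equivalent: (a) the secrecy capacity is zero; (b) $I(U;Y)\le I(U;Z)$ for all $U\to X\to(Y,Z)$; (c) $\chi^2(P_Y\|P'_Y)\le\chi^2(P_Z\|P'_Z)$ for all input laws $P,P'$. If they fail, a positive rate is achievable with $I(M;Z^n)\to0$. $\square$

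By (c), an advantage at a given length is a first-order statement over the reals. For rational channels it is therefore decidable \cite{tarski}.

\textit{Lemma 1}: $\mathcal S$ contains a pair with $R_i>0$ if and only if user $i$ has an advantage.

\textit{Proof}: If $R_i>0$ is achievable, take $U=M^{(i)}$ in a long code and use Fano's inequality. Conversely, let the other user send independent copies of its input block, and apply Theorem 1 to the resulting channel on blocks. $\square$

Reusing keys, in the spirit of \cite{ss1}, \cite{ss2}, \cite{kyo}, gives $\mathcal S_N$ exactly.

\textit{Theorem 2}: For every MAC-WT and every $N\ge1$,
\[ \mathcal S_N=\{(R_1,R_2)\in\mathcal C:\ R_i=0\text{ if user $i$ has no advantage}\}. \]

\textit{Proof}: Clearly $\mathcal S_N\subseteq\mathcal C$. If $R_i>0$ and $\epsilon$ is small, user $i$'s message in the first slot gives an advantage over the start-up phase and that slot.

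Conversely, during start-up the users with an advantage take turns to send $N$ uniform keys, each as long as one of their messages. By the proof of Lemma 1, the error probability and the leakage $I(\mathbf K;Z_0)$ of all keys $\mathbf K$ can be made arbitrarily small. In slot $j$ each user adds key number $j \bmod N$ to its message and uses an ordinary MAC code. Let $\mathbf M$ be the messages of $N$ consecutive slots, ordered like the keys. The ciphertexts of the other slots are independent of $(\mathbf M,\mathbf K,Z_0)$. So the leakage is at most
\[ I(\mathbf M;\mathbf M\oplus\mathbf K,Z_0)\le H(\mathbf K)-H(\mathbf K|Z_0)=I(\mathbf K;Z_0).\qquad\square \]

\section{Undecidability of Positive Secrecy Rate}
Put $C_0=1-h_2(15/32)>0$.

\textit{Theorem 3}: From a Turing machine one can compute a two-user MAC-WT with rational transition probabilities and $\mathcal C=\{R_1,R_2\ge0:R_1+R_2\le C_0\}$, such that for every $N\ge1$:
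\begin{enumerate}
\item if the machine halts, then $\mathcal S$ contains a pair with $R_1>0$, and $\mathcal S_N=[0,C_0]\times\{0\}$;
\item if it does not halt, then $\mathcal S=\mathcal S_N=\{(0,0)\}$.
\end{enumerate}

We construct the channel and compute $\mathcal C$. By Lemma 1 and Theorem 2, it then suffices to show that user 2 never has an advantage, and that user 1 has one exactly when the machine halts.

\subsection{Permutation tests}
A \emph{test} consists of a finite set $\Gamma$, a finite subset $\mathcal W$ of the free group on $\Gamma$, and a family $\mathcal F$ of subsets of $\mathcal W$. An \emph{action} on $[n]$ assigns a permutation $\pi_\gamma$ to each $\gamma\in\Gamma$, and extends to words by $\pi_{ww'}=\pi_w\pi_{w'}$. A point $t$ \emph{passes} if $\{w\in\mathcal W:\pi_wt=t\}\in\mathcal F$.

\textit{Theorem 4} (\cite[Theorems 7.3 and 7.4]{bclv}, \cite{bcv}): From a Turing machine one can compute a test and a rational $\lambda>0$ with the following property. If the machine halts, all points pass in some finite action. Otherwise, at least a fraction $\lambda$ of the points fail in every finite action. $\square$

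In \cite{bclv} a test is a distribution on finitely many such checks. Taking the conjunction of the checks in its support gives the form above. We enlarge $\mathcal W$, with $\mathcal F$ ignoring the new words, so that it contains $1$ and $\Gamma$ and is closed under prefixes. No point has the empty pattern, so we may also put $\emptyset$ in $\mathcal F$ to make $\mathcal F$ nonempty.

\subsection{The channel}
Let $L$ be a large integer, fixed in Lemma 3, and put $k=L^2$ and $d=2^L$.

A symbol $B$ of user 2 contains \emph{names} $\xi^{e,w}\in\{0,1\}^k$ for $e\in\{0,1,2,3\}$ and $w\in\mathcal W$. We write $\xi^e=\xi^{e,1}$ and $\xi=(\xi^0,\ldots,\xi^3)$. It also contains \emph{colours} $\chi^w,\tilde\chi^w\in\{1,2,3\}$ for $w\in\mathcal W$. The alphabet includes only the symbols for which
\begin{equation}\label{letter}
\{w:\chi^w=\tilde\chi^w\}\in\mathcal F,\qquad \xi^{1,w}=\xi^1\ \text{ whenever }\chi^w=\tilde\chi^w .
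\end{equation}
From these fields we form a list of pairs $(P^j,\tilde P^j)$, $j=1,\ldots,m$, called \emph{links}, in the following order.
\begin{itemize}
\item[(a)] For each $e$ and each $w\ne1$, two links with $P=\xi^e$ and $\tilde P=\xi^{e,w}$.
\item[(b)] For each $e\ne0$, $\gamma\in\Gamma$ and $w$ with $w,w\gamma\in\mathcal W$, one link with $P=(\xi^{e,w},\xi^0)$ and $\tilde P=(\xi^{e,w\gamma},\xi^{0,\gamma})$.
\item[(c)] For each $w$, one link with $P=\xi^{e}$ and $\tilde P=\xi^{\tilde e,w}$, where $e=\chi^w$ and $\tilde e=\tilde\chi^w$.
\end{itemize}
Put $\ell=4^{m+2}k$. For each link $j$ the symbol also contains \emph{tags} $a^j,\tilde a^j\in\{0,1\}^{4^jk}$ and $b^j,\tilde b^j\in\{0,1\}^\ell$. Let $A^j=(a^j,P^j)$ and $\tilde A^j=(\tilde a^j,\tilde P^j)$. The link has two \emph{cells}, its \emph{source} and its \emph{target}, with contents
\[ C^j=(A^j,\tilde b^j),\qquad \tilde C^j=(\tilde A^j,b^j). \]
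Finally, for each of the $2m$ cells $i$ the symbol contains an affine function $u_i:\mathbb F_2^L\to\mathbb F_2$. The \emph{exposed part} of $B$ is
\[ V(B)=\big(\xi,(a^j,b^j)_{j\le m}\big)\in\mathcal V, \]
where $\mathcal V$ is the set of all bit strings of this length.

All inner products and norms of functions are taken under the uniform probability measure, so a $\pm1$-valued function is a unit vector. Put $\theta=128\ell/d$.

\textit{Lemma 2}: There are functions $\phi_x:\mathbb F_2^L\to\{\pm1\}$, $x\in\{0,1\}^{2\ell}$, such that (i) $\langle\phi_x,\phi_{x'}\rangle^2\le\theta$ for $x\ne x'$, and (ii) for every positive semidefinite operator $\varrho$ of trace one, fewer than $d$ values of $x$ have $\langle\phi_x,\varrho\phi_x\rangle>\theta$. Such functions can be computed.

\textit{Proof}: See the Appendix. $\square$

Let $x_i$ be the content of cell $i$, padded with zeros to length $2\ell$. For a \emph{probe} $\kappa=(\kappa_i)\in\mathcal K=(\mathbb F_2^L)^{2m}$ define
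\[ h_B(\kappa)=\prod_{i=1}^{2m}(-1)^{u_i(\kappa_i)}\phi_{x_i}(\kappa_i). \]
For a block $B=(B_1,\ldots,B_n)$ we write $h_B=h_{B_1}\otimes\cdots\otimes h_{B_n}$ and apply $V$ letter by letter. Put
\[ p=2^{-10}d^{-m}. \]

User 1 sends $S\in\{\pm1\}$. Bob receives $Y=(K,W)$, where $K$ is a uniform probe and $W\in\{\pm1\}$ equals $S\,h_B(K)$ with probability $17/32$. Eve receives three things, generated with independent randomness:
\begin{enumerate}
\item the symbol $S$ with probability $p$, and an erasure otherwise;
\item a pair $(V^{+1},V^{-1})$, where $V^{S}=V(B)$ and $V^{-S}$ is a uniform \emph{decoy} $V'\in\mathcal V$;
\item a sample $Q=(K',h_B(K'))$, where $K'$ is a fresh uniform probe.
\end{enumerate}
Given $K$, Bob has a binary symmetric channel of capacity $C_0$. Either user can control its input alone; user 2 does so through the constant term of $u_1$. Hence $\mathcal C$ is as stated.

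User 2 has no advantage. Indeed, from $Q^n$ and her own independent copy of $S^n$, Eve can produce a block with the same joint law with $(U,B)$ as $Y^n$.

The test enters the converse only through the following lemma.

\textit{Lemma 3}: From the test and $\lambda$ one can compute $L$ such that the following holds if the machine does not halt. For every $n\ge1$ and every unit vector $g:\mathcal K^n\to\mathbb R$, the set
\[ \{V(B):\ \langle g,h_B\rangle^2>p^n\} \]
contains at most a fraction $p^{3n}$ of $\mathcal V^n$.

\textit{Proof}: See the Appendix. $\square$

\subsection{Coding scheme when the machine halts}
Take an action on $[n]$ in which every point passes. For each $w$, colour the cycles of $\pi_w$ so that $\chi^w_{\pi_wt}\ne\chi^w_t$ unless $\pi_wt=t$. User 2 chooses the exposed parts uniformly and independently, and sets
\[ \xi^{e,w}_t=\xi^e_{\pi_wt},\qquad\tilde\chi^w_t=\chi^w_{\pi_wt}. \]
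Then (\ref{letter}) holds. Also $\tilde P^j_t=P^j_{\sigma_jt}$, where $\sigma_j=\pi_w$ for types (a) and (c), and $\sigma_j=\pi_\gamma$ for type (b). Pair the target of link $j$ at time $t$ with its source at time $\sigma_jt$. Choose $\tilde a^j$ and $\tilde b^j$ so that paired cells have equal contents. Give the two cells of each pair the same affine function, uniformly and independently across the $mn$ pairs.

User 1 sends uniform independent signs, and we take $U=\prod_tS_t$.

Fix Eve's probes and all cell contents. The two factors that a pair contributes to her samples are equal uniform signs if its two probe components agree. Otherwise they are independent uniform signs. So $Q^n$ is independent of $V(B)$, which is uniform. Eve's second and third outputs are therefore jointly independent of $S^n$. She learns $U$ if nothing is erased and otherwise learns nothing about it, so $I(U;Z^n)=p^n$.

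With probability $d^{-mn}$, Bob's probe components agree on every pair. On this event $\prod_th_{B_t}(K_t)=1$, and $\prod_tW_t$ is a copy of $U$ with correlation $16^{-n}$. Since $1-h_2(\frac{1+x}2)\ge x^2/2$,
\[ I(U;Y^n)\ge\tfrac12\,2^{-8n}d^{-mn}>p^n. \]
Thus user 1 has an advantage.

\subsection{Leakage analysis when the machine does not halt}
Fix $n$ and any law of user 2's block $B$. For every real function $\psi$ of Bob's block we construct a randomized function $\hat\psi$ of Eve's block such that, for every input $s\in\{\pm1\}^n$,
\begin{equation}\label{goal}
\E[\hat\psi|s]=\E[\psi|s],\qquad\E[\hat\psi^2|s]\le\E[\psi^2|s].
\end{equation}
Since $1+\chi^2(P_Y\|P'_Y)=\sup_\psi(2\E_P\psi-\E_{P'}\psi^2)$, this gives condition (c) of Theorem 1 for the channel on blocks. So user 1 has no advantage.

\textit{Eve's estimator}: Let $f(s,B)=\E[\psi|s,B]$. With respect to the uniform measure, Bob's block has density
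\[ \prod_t\big(1+\tfrac1{16}s_th_{B_t}(\kappa_t)\eta_t\big) \]
at $(\kappa_t,\eta_t)_{t\le n}$. This extends $f$ to a multilinear polynomial in $s\in\mathbb R^n$. For $R\subseteq[n]$ we write $\partial_R=\prod_{t\in R}\partial/\partial s_t$.

Eve draws uniform signs $O_t$ and swaps her pair at time $t$ if $O_t=-1$. The true entry is now in position $J_t=s_tO_t$. Let $\Omega$ consist of the resulting pairs and $Q^n$. The joint law of $B$, $J$, $\Omega$ and the decoys does not depend on $s$. Eve draws $(\hat B,\hat J)$ from the conditional law of $(B,J)$ given $\Omega$, and guesses $\hat s_t=O_t\hat J_t$. Her error set is $D=\{t:\hat J_t\ne J_t\}$. We use two facts:
\begin{itemize}
\item $(B,J)$ and $(\hat B,\hat J)$ are exchangeable given $\Omega$;
\item for $t\in D$, $V(\hat B_t)$ is the decoy $V'_t$.
\end{itemize}
Let $T$ be the set of unerased times. Eve outputs
\[ \hat\psi=f(\nu,\hat B),\qquad\nu_t=\hat s_t+p^{-1}\ind\{t\in T\}(s_t-\hat s_t). \]
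From now on $s$ is fixed. Given everything except $T$, the variables $\nu_t-s_t$ are independent, with mean zero and variance at most $(4/p)\ind\{t\in D\}$. Expand $f$ around $s$ and use exchangeability. We get $\E\hat\psi=\E f(s,B)=\E\psi$ and
\begin{equation}\label{second}
\E\hat\psi^2\le\sum_{R\subseteq[n]}(4/p)^{|R|}\,\E\big[(\partial_Rf(s,B))^2\,\ind\{R\subseteq D\}\big].
\end{equation}

\textit{An intermediate output}: The following variables are used only in the analysis. Let $Y'_t$ equal $(K'_t,s_th_{B_t}(K'_t))$ with probability $1/8$, and let it be uniform otherwise. Keeping $Y'_t$ with probability $1/2$, and otherwise replacing it by a uniform value, gives the law of $Y_t$ given $B$.

Apply this last averaging to $\psi$ in each coordinate outside $R$. In each coordinate $t\in R$, multiply by $\eta_t$ and average over a uniform sign $\eta_t$. The result is a function of $(\kappa_t)_{t\in R}$ and $(Y'_t)_{t\notin R}$. We regard it as a random vector $g_R:\mathcal K^R\to\mathbb R$ determined by $Y'_{R^c}$. Then
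\begin{equation}\label{deriv}
\partial_Rf(s,B)=16^{-|R|}G_R,\qquad G_R=\E\big[\langle g_R,h_{B_R}\rangle\,\big|\,B\big].
\end{equation}
Put $q_R=\E\|g_R\|^2$. We claim that
\begin{equation}\label{budget}
\sum_R4^{-|R|}q_R\le\E\psi^2.
\end{equation}
Condition on $B$, and consider a function $\omega(\kappa,\eta)$ of one coordinate, with uniform mean $\bar\omega$. Define the quadratic forms
\[ \alpha(\omega)=\E_\kappa(\E_\eta\,\eta\,\omega)^2,\qquad\beta_t(\omega)=\E\big(\tfrac12\omega(Y'_t)+\tfrac12\bar\omega\big)^2, \]
with $\kappa,\eta$ uniform. The law of $Y_t$ is at least half that of $Y'_t$, so $\Var\omega(Y'_t)\le2\Var\omega(Y_t)$. Hence $\beta_t(\omega)\le(\E\omega(Y_t))^2+\frac12\Var\omega(Y_t)$. Conditioning on the probe gives $\Var\omega(Y_t)\ge(1-16^{-2})\alpha(\omega)\ge\frac12\alpha(\omega)$. Therefore $\beta_t(\omega)+\frac14\alpha(\omega)\le\E\omega(Y_t)^2$. Tensor products preserve the order of positive semidefinite forms. Expanding $\bigotimes_t(\beta_t+\frac14\alpha)$ at $\psi$ and averaging over $B$ proves (\ref{budget}).

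Now fix $R$ with $r=|R|\ge1$, and write $V_R=V(B_R)$. Call $v\in\mathcal V^R$ \emph{heavy} if
\[ \Pr(V_R=v\,|\,Y'_{R^c})>p^{-2r}|\mathcal V|^{-r}. \]
For each value of $Y'_{R^c}$, at most a fraction $p^{2r}$ of all $v$ are heavy. Write $G_R=G'+G''$ by inserting the indicators of ``$V_R$ is not heavy'' and ``$V_R$ is heavy'' in (\ref{deriv}).

\textit{If $V_R$ is not heavy, Bob is jammed}: Condition on $Y'_{R^c}$ and apply Lemma 3 to $g_R/\|g_R\|$. The conditional probability that $V_R$ is not heavy and $\langle g_R,h_{B_R}\rangle^2>p^r\|g_R\|^2$ is at most $p^{3r}p^{-2r}=p^r$. The squared inner product never exceeds $\|g_R\|^2$. By Jensen's inequality,
\begin{equation}\label{light}
\E(G')^2\le2p^rq_R.
\end{equation}

\textit{If $V_R$ is heavy, Eve is unlikely to err on all of $R$}: Put
\[ F_v=\|g_R\|^2\ind\{v\text{ is heavy}\},\qquad\hat F_v=\E[F_v|Q^n],\qquad \Theta=\big(\E[\sqrt{F_{V_R}}\,|B]\big)^2. \]
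Then $(G'')^2\le\Theta$ and $\E\Theta\le q_R$. The decoys are uniform and independent of $Q^n$, which is part of $\Omega$. So the two facts about $D$ give
\begin{equation}\label{swap}
\E[\hat F_{V_R}\ind\{R\subseteq D\}]=\E[\hat F_{V(\hat B_R)}\ind\{R\subseteq D\}]\le\E\hat F_{V'_R}\le p^{2r}q_R.
\end{equation}

We use the following case of reverse hypercontractivity \cite{mos}. On a finite product probability space, let $\mathsf T$ keep each coordinate with probability $1/4$ and resample it otherwise. Then $\|\mathsf TF\|_{-1}\ge\|F\|_{1/2}$ for all $F\ge0$, that is,
\[ \E[1/\mathsf TF]\le(\E\sqrt F)^{-2}. \]
Given $B$, the pairs $(Q_t,Y'_t)$ are independent. The kernel from $Q_t$ to $Y'_t$ has density at least $7/8$, while the law of $Y'_t$ has density at most $9/8$. So the kernel is at least $3/4$ times that law. It therefore factors as a Markov kernel with the same output law, followed by $\mathsf T$. By Jensen's inequality, the first factor cannot increase the mean reciprocal. Hence $\E[1/\hat F_{V_R}|B]\le1/\Theta$ whenever $\Theta>0$. By the Cauchy--Schwarz inequality on the event $\Theta>0$, and (\ref{swap}),
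\begin{equation}\label{heavy}
\E[\Theta\,\ind\{R\subseteq D\}]\le\big(\E[\Theta^2/\hat F_{V_R}]\big)^{1/2}(p^{2r}q_R)^{1/2}\le p^rq_R.
\end{equation}

\textit{Summation}: By (\ref{light}) and (\ref{heavy}), $\E[G_R^2\ind\{R\subseteq D\}]\le6p^rq_R$. The term for $R$ in (\ref{second}) is thus at most
\[ (4/p)^r\,16^{-2r}\,6p^rq_R=6\cdot64^{-r}q_R\le4^{-r}q_R. \]
The term for $R=\emptyset$ is at most $q_\emptyset$. Now (\ref{budget}) gives (\ref{goal}). This proves Theorem 3. $\square$

\subsection{A note about secrecy criteria and block lengths}
In the halting case the rates are achieved with strong secrecy, by Theorem 1. In the other case, neither message can be protected at a positive rate even by itself and in the weak sense. So Theorem 3 holds for weak or strong, joint or individual secrecy.

An advantage at a given length is decidable. Hence the problem ``$\mathcal S\ne\{(0,0)\}$'' is recursively enumerable, and by Theorem 3 it is complete for that class. The least length at which an advantage appears is not bounded by any computable function of the channel. In particular, for every $n$ there is a channel with a positive secrecy rate on which neither user has an advantage at any length up to $n$.

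\section{Conclusions}
Positivity of the secrecy rate is decidable for one user and undecidable for two. When earlier messages serve as keys, this makes it undecidable whether the secrecy sum-rate is zero or the Shannon sum capacity.

Our alphabets are very large and grow with the machine, so the result says nothing about any particular small alphabet. Also, user 2 has secrecy rate zero in both cases of Theorem 3. We have not settled whether the equality $\mathcal S_N=\mathcal C$ of the entire regions is decidable for two users.

\appendix
\subsection*{Proof of Lemma 2}
Choose all signs independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $2^{4\ell}e^{-64\ell}$.

For (ii) it suffices that $\sum_x\langle\phi_x,v\rangle^2\le d\theta$ for every unit vector $v$ and every set of $d$ values of $x$. This follows if the sum is at most $d\theta/4=32\ell$ on a $\frac12$-net of the unit sphere, which can be chosen with at most $5^d$ points. For fixed $v$ we have $\E\exp(d\langle\phi_x,v\rangle^2/4)\le\sqrt2$. So the failure probability is at most $2^{2\ell d}5^d2^{d/2}e^{-8\ell d}$.

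The two bounds sum to less than one. Both (i) and the sufficient condition for (ii) can be checked exactly, so exhaustive search finds the functions. $\square$

\subsection*{Proof of Lemma 3}
Put $\varepsilon=(\log L)/L$. Constants in $O(\cdot)$ depend only on the test and can be computed from it. In particular they do not depend on $n$, $L$, $g$ or the sets chosen below. We take $L$ so large that $\log(1/\theta)=L-O(\log L)\ge L/2$.

Suppose that the conclusion fails for some $n$ and $g$. We shall construct an action on $[n]$ in which only $O(\varepsilon n)$ points fail. For a computable large $L$ this contradicts Theorem 4.

Choose one block $B$ for each element of the set in the lemma. Keep the blocks with the most frequent choice of affine functions, and absorb the signs of these functions into $g$. Let $B$ be uniform on the blocks kept. Then
\begin{equation}\label{start}
H(V(B))\ge n\log|\mathcal V|-O(Ln),\qquad\Big\langle g,\bigotimes_i\phi_{x_i}\Big\rangle^2>p^n\ \text{ always}.
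\end{equation}
Here $i$ runs over all $M=2mn$ cells of the block. Symbols such as $\xi^e$, $A^j$, $C^j$ now denote arrays indexed by $t\in[n]$. We write $a$ and $b$ for the collections of all $a^j$ and all $b^j$.

\textit{Notation}: An entropy is \emph{negligible} if it is $O(\varepsilon kn)$. This includes $O(Ln)$. A random set is \emph{small} if its expected size is $O(\varepsilon n)$. We write $I\doteq J$ if $I\triangle J$ is small, and use $\doteq$ also for random permutations that differ on a small set. We write $F\preceq G$ if $H(F|G)$ is negligible, and $F\approx G$ if also $G\preceq F$.

All arrays below have $O(n)$ entries, which are bit strings of length between $k$ and $O(k)$. For a random index set $I$, let $F[I]=(I,(F_i)_{i\in I})$. The set may depend on $B$ and on further randomness. Its entropy is $O(n)$, and changing it by a small set changes $F[I]$ only up to $\approx$. An array is \emph{free} if its entropy differs negligibly from its total length. By (\ref{start}), $(\xi,a,b)$ is free. We use three facts, which also hold conditionally on another variable.
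\begin{itemize}
\item[(F1)] If $F$ is free, then $H(F[I]\,|\,F[J])$ is, up to a negligible error, the expected total length of the entries in $I\setminus J$.
\item[(F2)] If $F$ is free, $G\preceq F[I]$ and $G\preceq F[J]$, then $G\preceq F[I\cap J]$.
\item[(F3)] If $F\preceq G$ and $H(G)$ exceeds $H(F)$ at most negligibly, then $F\approx G$.
\end{itemize}
For (F1), note that $H(F[I])$ is at most its expected length plus $O(n)$. The reverse bound follows from $H(F[I])+H(F[I^c])\ge H(F)$. Now apply this to $I\cup J$ and to $J$. For (F2), submodularity gives
\[ H(G,F[I\cap J])+H(F[I\cup J])\le H(G,F[I])+H(G,F[J])+O(n), \]
and we use (F1). Fact (F3) is the chain rule.

\medskip
\textit{Step 1: Cells determine twice their number.} For every fixed set $c$ of at most $n$ cells there are random sets $I\subseteq c$ and $J\subseteq c^c$, determined by $B$, with
\begin{equation}\label{double}
x[c\cup J]\preceq x[I],\qquad|c|+\E|J|\ge2\E|I|-O(\varepsilon n).
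\end{equation}

To see this, contract the tensor $g$ with $\phi_{x_i}$ for $i\in c$, in a fixed order. By (\ref{start}) the result is never zero. Each contraction multiplies the squared norm by $\langle\phi_{x_i},\varrho\phi_{x_i}\rangle\le1$. Here $\varrho$ is the marginal on cell $i$ of the current normalized tensor, so it has trace one and depends only on the earlier contents. Let $I$ be the set of cells where the factor is at most $\theta$. By Lemma 2(ii), each other content in $c$ lies in a list of fewer than $d$ values determined by the earlier ones. So $x[c]\preceq x[I]$.

Condition on $x[c]$. Let $g'$ be the contracted tensor, normalized. Let $\Phi$ be the tensor product of the $\phi_{x_i}$ over the other $M'=M-|c|$ cells. Then
\begin{equation}\label{overlap}
\langle g',\Phi\rangle^2\ge p^n\theta^{-|I|}.
\end{equation}
Let $J$ be a largest subset of these cells whose actual contents have conditional probability at least $(\theta/2)^M$. Then $H(x[J]\,|\,x[c])=O(Ln)$, which proves the first part of (\ref{double}).

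If $|J|=j$, a conditionally independent copy of $x$ agrees with $x$ on more than $j$ of these cells with probability at most $2^M(\theta/2)^M=\theta^M$. A quadratic form at a unit vector is at most its Hilbert--Schmidt norm. With $\Phi'$ formed from the copy, Lemma 2(i) gives
\[ \E[\ind\{|J|=j\}\langle g',\Phi\rangle^2]\le\big(\E[\ind\{|J|=j\}\langle\Phi,\Phi'\rangle^2]\big)^{1/2}\le(\theta^{M'-j}+\theta^M)^{1/2}. \]
Hence $\E[\langle g',\Phi\rangle^2\theta^{-(M'-|J|)/2}]\le2(M+1)$. Insert (\ref{overlap}), average over $x[c]$, and apply Jensen's inequality to the logarithm:
\[ \Big(\E|I|+\tfrac12(M-|c|-\E|J|)\Big)\log\frac1\theta\le\frac{LM}2+O(n). \]
This proves the second part of (\ref{double}).

\medskip
\textit{Step 2: Recovering a permutation.} This step also holds conditionally on a function of $B$. Let $F,G$ be arrays indexed by $[n]$ and determined by $B$, with all entries of one length, and let $G$ be free. Suppose that each fixed $c\subseteq[n]$ has a set $J(c)$, determined by $B$, with
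\[ G[J(c)]\preceq F[c],\qquad\E|J(c)|\ge|c|-O(\varepsilon n). \]
We claim that $F$ is free and that there is a permutation $\sigma$, determined by $B$, with
\begin{equation}\label{rigid}
F[I]\approx G[\sigma I]\ \text{ for every random set }I,\qquad J(c)\doteq\sigma c\ \text{ for every fixed }c.
\end{equation}

Write $I\sim I'$ if $F[I]\approx G[I']$. By (F1) and (F3), $c\sim J(c)$. Taking $c=[n]$ shows that $F$ is free. By (F1), $I\sim I'$ determines $I'$ up to $\doteq$, and the expected sizes of $I$ and $I'$ differ by $O(\varepsilon n)$. The relation is preserved by unions, and by intersections because of (F2). Applying this to $c$ and $c^c$ gives $J(c^c)\doteq J(c)^c$.

By averaging, these relations also hold when $c$ is random and independent of $B$. So if $c_1$ and $c_2$ are each uniform and each independent of $B$, then
\begin{equation}\label{xor}
c_1\triangle c_2\sim J(c_1)\triangle J(c_2).
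\end{equation}
For $c_1,c_2,B$ mutually independent, it follows that $J(c_1\triangle c_2)\doteq J(c_1)\triangle J(c_2)$. A function $\mathbb F_2^n\to\mathbb F_2$ that violates additivity on a fraction $\delta$ of all pairs is within relative distance $\delta$ of a linear function \cite{blr}, \cite{bchks}. Apply this to each coordinate of $J(\cdot)$, for each value of $B$. We obtain a binary matrix $\Lambda$, determined by $B$, with $J(c_1)\doteq\Lambda c_1$.

For any random set $I$, take $c_1$ uniform and independent of $(B,I)$, and put $c_2=c_1\triangle I$. Then (\ref{xor}) gives $I\sim\Lambda I$. In particular $\Lambda[n]\doteq[n]$, so the set of zero rows of $\Lambda$ is small. Also $\Lambda(c_1\cap c_2)\doteq\Lambda c_1\cap\Lambda c_2$ for independent uniform $c_1,c_2$. In a row of weight at least two, the difference of the two sides is a nonzero bilinear form, which equals one with probability at least $1/4$. So all rows outside a small set have weight one.

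Hence there is a random map $\tau:[n]\to[n]$ with $I\sim\tau^{-1}(I)$ for every $I$. Taking $I=\tau([n])$ shows that the image of $\tau$ misses only a small set. Change $\tau$ on a small set to make it a permutation, and let $\sigma$ be its inverse. This proves (\ref{rigid}).

\medskip
\textit{Step 3: Each link is matched within itself.} We prove the following by induction on $j$.
\begin{itemize}
\item[(i)] $P^j$ is free and $P^j\preceq\xi$.
\item[(ii)] Given $b$, there is a permutation $\sigma_j$ with $\tilde A^j[I]\approx A^j[\sigma_jI]$ for every random set $I$.
\item[(iii)] $\tilde C^j\approx(A^j,b^j)\approx C^j$.
\end{itemize}
First we note a consequence. Suppose that (iii) holds for the two links $j,j'$ of type (a) belonging to $(e,w)$. Then $\xi^{e,w}$ is free, $\xi^{e,w}\preceq(\xi^e,a^j,b^j)$ and $\xi^{e,w}\preceq(\xi^e,a^{j'},b^{j'})$. By (F2) and (F3),
\begin{equation}\label{names}
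\xi^{e,w}\approx\xi^e.
\end{equation}

Now assume (i)--(iii) for the links before $j$. Statement (i) is clear for type (a). It follows from (\ref{names}) for type (b), and from (F1) for type (c).

Let $k_j$ be the length of an entry of $A^j$. Our choice of lengths gives $\ell\ge4k_j$, and the entries of $a^i$ have length at least $2k_j$ for $i>j$. Apply Step 1 to a fixed set $c$ of targets of link $j$. Split $J$ into the set $J(c)$ of sources of link $j$ and the remainder $J'$. We claim that, up to a negligible error,
\begin{equation}\label{count}
\ell|c|+k_j\E|J(c)|+2k_j\E|J'|\le H(x[c\cup J])\le(\ell+k_j)\E|I|.
\end{equation}
The upper bound follows from (\ref{double}). For the lower bound, consider each $i<j$. If $J$ contains more sources than targets of link $i$ in expectation, replace $b^i$ by $\tilde b^i$ in $b$. Call the result $b^*$. By (i) and (iii) for these links, $(\xi,a,b^*)\approx(\xi,a,b)$. So $(\xi,a,b^*)$ is free, and by (i) so is $(P^j,a,b^*)$. The cells of $c\cup J$ contain the following distinct parts of this array:
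\begin{itemize}
\item an entry of $b^i$ for each target of a link $i\ge j$;
\item an entry of $A^j$ for each source of link $j$;
\item an entry of $a^i$ for each source of a link $i>j$;
\item an entry of $b^*$ for at least half, in expectation, of the cells of $J$ in links $i<j$.
\end{itemize}
Now (F1) gives the lower bound in (\ref{count}).

Combining (\ref{count}) with the inequality in (\ref{double}) shows that $(\ell-k_j)(|c|-\E|I|)+k_j\E|J'|$ is negligible. Identifying cells of link $j$ with their times, we conclude that
\begin{equation}\label{forward}
C^j[J(c)]\preceq\tilde C^j[c],\qquad\E|J(c)|\ge|c|-O(\varepsilon n).
\end{equation}
Given $b$, Step 2 applies with $F=\tilde A^j$ and $G=A^j$, and proves (ii). Taking $c=[n]$ in (\ref{forward}) gives $C^j\preceq\tilde C^j$. The free array $(A^j,b^j)$ has the same length as $\tilde C^j$, so (F3) gives $\tilde C^j\approx(A^j,b^j)$.

It remains to prove $\tilde C^j\preceq C^j$. Given $b$, (\ref{rigid}) and (\ref{forward}) give $C^j[\sigma_jc]\preceq\tilde A^j[c]$ for every $c$ independent of $B$. Write an arbitrary random set $I$ as $(c_1\cap c_2^c)\cup(c_1^c\cap c_2)$, with $c_1,c_2$ as in Step 2. By (F2), $C^j[\sigma_jI]\preceq\tilde A^j[I]$ given $b$. So $H(C^j[I]\,|\,b)\le k_j\E|I|$ for every random $I$, up to a negligible error. On the other hand, $H(C^j|b)\ge k_jn$ up to a negligible error.

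Apply Step 1 to the set of all sources of link $j$. The last two bounds force $\E|I|\ge n-O(\varepsilon n)$, and hence $\E|J|\ge n-O(\varepsilon n)$. Moreover $x[J]\preceq C^j\preceq(\xi,a^j,b^j)$. Every cell of another link contains its own exposed tag, so by (F1) these cells form a small part of $J$. Thus $J$ contains all but a small set of the targets of link $j$. This proves (iii).

\medskip
\textit{Step 4: The permutations pass the test.} All relations in this step are conditional on $b$. For $w\ne1$ let $j$ be a link of type (a) for $(e,w)$, and put $\sigma_{e,w}=\sigma_j$. Let $\sigma_{e,1}$ be the identity. By (ii), $\xi^{e,w}[I]\preceq(a^j,\xi^e[\sigma_{e,w}I])$. Together with (\ref{names}) and (F1)--(F3), this gives
\begin{equation}\label{move}
\xi^{e,w}[I]\approx\xi^e[\sigma_{e,w}I]\quad\text{for every random set }I.
\end{equation}
Define a random action by $\pi_\gamma=\sigma_{0,\gamma}$.

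For a link $j$ of type (b), (ii) and (\ref{move}) give
\[ \big(\xi^e[\sigma_{e,w\gamma}I],\ \xi^0[\pi_\gamma I]\big)\preceq\big(a^j,\ \xi^e[\sigma_{e,w}\sigma_jI],\ \xi^0[\sigma_jI]\big). \]
By (F1), the sets $\pi_\gamma I\setminus\sigma_jI$ and $\sigma_{e,w\gamma}I\setminus\sigma_{e,w}\sigma_jI$ are small. Take $I$ uniform and independent of $B$. For two permutations $\sigma,\sigma'$, the mean of $|\sigma I\setminus\sigma'I|$ is a quarter of the number of points where they differ. Hence $\sigma_j\doteq\pi_\gamma$ and $\sigma_{e,w\gamma}\doteq\sigma_{e,w}\pi_\gamma$. This relation also handles a final letter $\gamma^{-1}$, by reading it backwards. Since $\mathcal W$ is closed under prefixes,
\[ \sigma_{e,w}\doteq\pi_w\qquad(e\ne0,\ w\in\mathcal W). \]

Let $E_w=\{t:\chi^w_t=\tilde\chi^w_t\}$, and let $I$ be a uniform subset of $E_w$. By (\ref{letter}), $\xi^{1,w}[I]=\xi^1[I]$, so (\ref{move}) and (F1) give $\pi_wI\doteq I$. Each point of $E_w$ moved by $\pi_w$ contributes to $\pi_wI\setminus I$ with probability at least $1/4$. So $\pi_w$ fixes all of $E_w$ outside a small set.

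Conversely, let $j$ be the link of type (c) for $w$, and put $I_e=\{t:\tilde\chi^w_t=e\}$. By (ii) and (\ref{move}), $\xi^e[\pi_wI_e]\preceq(a^j,P^j)$. The array $P^j$ consists of the names $\xi^e_t$ with $e=\chi^w_t$. By (F1), $\chi^w_{\pi_wt}=\tilde\chi^w_t$ outside a small set. So the fixed points of $\pi_w$ lie in $E_w$, outside a small set.

Thus $\{w:\pi_wt=t\}=\{w:\chi^w_t=\tilde\chi^w_t\}$ for all $t$ outside a small set. By (\ref{letter}), all these points pass. Some value of $B$ therefore gives an action with only $O(\varepsilon n)$ failing points, as required. $\square$

\end{document}
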